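\documentclass[10pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\supp}{supp}

\title[Global optimality of softmax policy gradient: a short proof]{A short proof of global optimality\\ for softmax policy gradient in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider entropy-regularized policy gradient for discounted Markov Decision Processes, with a softmax policy given by an infinitely wide single hidden layer network. A theorem of Agazzi and Lu states that if this dynamics converges, its limit is the optimal policy. We give a short, self-contained proof. The main step follows a half-line of neurons backward in time. If the limit were suboptimal, the resulting path would cross the support of the initialization, and the neurons starting near the crossing would escape to infinity. A radial retraction handles the unbounded parameter space with no further hypothesis on the nonlinearity.
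\end{abstract}

\maketitle

\section{Introduction}

Policy gradient methods \cite{Sutton} train an agent by gradient ascent on its expected reward. When states and actions are continuous the policy is usually a neural network, and the objective is far from concave in the weights. It is then unclear why training should not stall at a poor policy.

For wide networks with one hidden layer, the question can be posed for the distribution of the neurons, which solves a transport equation \cite{CB,MMN,RVE}. In this \emph{mean-field} regime, Agazzi and Lu \cite{AL} showed that entropy-regularized softmax policy gradient can only converge to the optimal policy, provided that the nonlinearity is expressive and the initial support separates the parameter space.

Their proof uses a mechanism due to Chizat and Bach \cite{CB}: near a suboptimal limit there is a region of parameter space in which output weights grow without bound. Two things make it hard to turn this into a proof. One must show that the region receives mass, although the initial support may be a hypersurface. One must also keep the mass inside, although gradients degenerate at infinity.

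\subsubsection*{Contributions.} We reprove the optimality theorem of \cite[Section 4.3]{AL} with three simplifications.
\begin{itemize}
\item We find mass in the escape region by pulling one half-line back to time $0$ and applying the intermediate value theorem. This replaces the propagation of the separation property, the case distinction on whether the region is charged, and the Gr\"onwall analysis near a critical point in \cite[Appendix C]{AL}.
\item We make the escape region a cone outside a large ball. Its invariance then involves only angular derivatives at infinity, which are the ones the hypotheses control.
\item We use only continuity of the policy gradient, which follows from a likelihood ratio bound. This replaces the chain of Lipschitz estimates in \cite[Appendix C]{AL}.
\end{itemize}
No lemma of \cite{AL} or \cite{CB} is used. The outside tools are the Banach--Steinhaus theorem and the solution of a linear transport equation by characteristics.

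\subsubsection*{Related Works.}
The separation condition, the use of a regular level set as a barrier, and the linear growth of output weights behind it come from \cite{CB}. Following that paper, \cite{AL} also notes that trajectories cannot enter the part of the level region where the output weight has the wrong sign. What we add is that this backward invariance, applied over a long time interval, locates the escaping mass.

The closest recent work is by Petit, Poon and Peyr\'e \cite{PPP}, on convex losses. Their optimality criterion \cite[Theorem 2]{PPP} has a very short proof because the initialization has full support, so that every escape region is charged. This excludes the initializations of \cite{AL}, whose output weights are bounded and may all vanish. They also correct the argument of \cite{CB} for unbounded level sets, under a new hypothesis on the full gradient weighted by the radius \cite[Proposition 1(ii)]{PPP}. We need no such hypothesis. In exchange we use the angular limit at infinity for all test functions, as assumed in \cite{AL,CB}, whereas they need it for one. Time-reversed flows were used by Pham and Nguyen \cite{PN} to propagate full support.

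On the reinforcement learning side, our last step is the performance difference argument of Kakade and Langford \cite{KL}, in its entropy-regularized form \cite{Mei}. Convergence of the flow is a separate question. It is proved in \cite{KLSS} when the parameter distribution is itself regularized strongly enough.

\section{Markov Decision Processes and policy gradients}\label{s:mdp}

The state space $\cS$ and action space $\cA$ are compact Euclidean sets with Lebesgue measures $\dd s$ and $\dd a$. Any finite nonzero reference measures would do as well. We write $L^2=L^2(\cS\times\cA)$. Fix a transition kernel $P(s,a,\dd s')$, a bounded mean reward $\bar r(s,a)$, a discount factor $\gamma\in(0,1)$, a regularization strength $\tau>0$ and an initial distribution $\rho_0$.

A policy is a measurable family of probability densities $\pi(s,\cdot)$ on $\cA$. It has transition kernel $P_\pi=\int P(\cdot,a,\cdot)\pi(\cdot,a)\,\dd a$ and one-step reward $r_\pi=\int(\bar r-\tau\log\pi)\pi\,\dd a$. Its value function, $Q$-function and discounted occupation measure are
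\[
V_\pi=\sum_{k\ge0}\gamma^kP_\pi^kr_\pi,\qquad Q_\pi=\bar r+\gamma PV_\pi,\qquad \rho_\pi=\sum_{k\ge0}\gamma^k\rho_0P_\pi^k .
\]
The objective is $\cE(\pi)=\int V_\pi\,\dd\rho_0\in[-\infty,\infty)$. The optimal policy $\pi^*$ satisfies $V_{\pi^*}\ge V_\pi$ for all $\pi$, and this is all we use about it.

\subsubsection*{Softmax policies in the mean-field regime}
A neuron is a point $\omega=(w,\theta)\in\R\times\Theta$, where $\Theta=\R^{m-1}$, and computes $w\phi(s,a;\theta)$ for a bounded measurable $\phi$. A probability measure $\nu$ with $\int|w|\,\dd\nu<\infty$ defines
\[
f_\nu(s,a)=\int w\phi(s,a;\theta)\,\nu(\dd\omega),\qquad
\pi_\nu(s,a)=\frac{e^{f_\nu(s,a)}}{\int_\cA e^{f_\nu(s,a')}\,\dd a'} .
\]
For $\pi=\pi_\nu$ the functions $\log\pi$, $V_\pi$ and $Q_\pi$ are bounded. As in \cite[Appendix C]{AL}, we take throughout that \emph{each $\rho_{\pi_\nu}$ has a bounded density}, denoted by the same symbol. The bound may depend on $\nu$. This holds for instance if $\rho_0$ and $P$ have bounded densities. Section~\ref{s:ex} shows that the theorem fails without a condition of this kind.

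Set
\[
\delta_\pi=Q_\pi-\tau\log\pi-V_\pi,\qquad u_\pi=\rho_\pi\,\pi\,\delta_\pi\in L^2,\qquad
g_u(\theta)=\int u(s,a)\phi(s,a;\theta)\,\dd s\,\dd a .
\]
The policy gradient velocity of a neuron in \cite{AL} is the covariance of $\nabla_\omega(w\phi)$ and $Q_\pi-\tau\log\pi$ under $\pi(s,\cdot)$, integrated against $\rho_\pi$. The second function has mean $V_\pi(s)$, so the velocity equals $\nabla_\omega(w\,g_{u_\pi}(\theta))$. Mean-field gradient ascent is therefore
\begin{equation}\label{e:pde}
\partial_t\nu_t=-\operatorname{div}\bigl(\nu_t\,\nabla_\omega(w\,g_t(\theta))\bigr),\qquad g_t=g_{u_t},\quad u_t=u_{\pi_{\nu_t}},
\end{equation}
and its characteristics solve
\begin{equation}\label{e:ode}
\dot w=g_t(\theta),\qquad \dot\theta=w\,\nabla g_t(\theta).
\end{equation}

\section{Simplified setting: the bandit problem}

We first describe the argument informally when $\cS$ is a point and $\Theta$ is replaced by a torus. Suppose that $\nu_t$ converges, with limiting policy $\pi$, so that $g_t\to g=g_{u_\pi}$ in $C^1$.

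\subsubsection*{Statics} Here $\delta_\pi=\bar r-\tau\log\pi-\text{const}$. If $g\equiv0$ and the features span a dense subspace, then $\delta_\pi=0$. Hence $\pi\propto e^{\bar r/\tau}$, which is optimal.

\subsubsection*{Dynamics} Suppose instead that $g(\theta_0)>\eta>0$ for a regular value $\eta$. After some time $T$, the field $\nabla g_t$ points into $U=\{g>\eta\}$, and $g_t\ge\eta/2$ on $U$. By \eqref{e:ode}, a neuron with $\theta\in U$ and $w\ge0$ stays in $U$, and its weight grows linearly.

Reversing both time and the sign of $w$ preserves the form of \eqref{e:ode}. So the trajectory through $(0,\theta_0)$ at a time $t_1\gg T$ had a very negative weight at time $T$, and hence at time $0$. The trajectory through $(b,\theta_0)$ at time $t_1$, for $b$ large, had a very positive weight at time $0$. If $\supp\nu_0$ separates these extremes, some intermediate $b>0$ comes from $\supp\nu_0$. Positive mass then escapes to infinity, contradicting convergence.

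\section{Results in the general setting}

\subsection{Assumptions}
Let $\Sigma$ be the unit sphere of $\Theta$. For a function $g$ on $\Theta$ and $\ell\ge1$, write $g^\ell(\xi)=g(\ell\xi)$ for $\xi\in\Sigma$. The hypotheses are those of \cite[Section 4.1]{AL}.

\begin{assumption}\label{a}\leavevmode
\begin{enumerate}[a)]
\item {\rm Regularity:} $\phi$ is bounded and differentiable in $\theta$, and $\nabla_\theta\phi$ is Lipschitz in $\theta$, uniformly in $(s,a)$. For every $u\in L^2$, the functions $g_u^\ell$ converge in $C^1(\Sigma)$ to some $\bar g_u$ as $\ell\to\infty$. Both $g_u$ and $\bar g_u$ have a dense set of regular values.
\item {\rm Universal approximation:} the functions $\phi(\cdot\,;\theta)$, $\theta\in\Theta$, span a dense subspace of $L^2$.
\item {\rm Support:} for some $r_0>0$, the set $\supp\nu_0$ lies in $[-r_0,r_0]\times\Theta$ and meets every continuous path from $\{-r_0\}\times\Theta$ to $\{r_0\}\times\Theta$.
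\end{enumerate}
\end{assumption}

Values that are not attained count as regular, so that constant functions such as $g_0$ are allowed. By Taylor's formula, a) implies that $\nabla_\theta\phi$ is bounded. Hence
\begin{equation}\label{e:bound}
\|g_u\|_{C^1}+\operatorname{Lip}(\nabla g_u)\le C\|u\|_2,\qquad\text{where }\|g\|_{C^1}=\max(\|g\|_\infty,\|\nabla g\|_\infty).
\end{equation}

The theorem in \cite{AL} does not name a topology. We say that $\nu'$ \emph{converges} to $\nu$ if it converges weakly and $\|f_{\nu'}-f_\nu\|_\infty\to0$. Convergence in the Wasserstein distance $W_2$ implies this: integrate
\[
|w'\phi(s,a;\theta')-w\phi(s,a;\theta)|\le C(1+|w|)\,|\omega'-\omega|
\]
against an optimal coupling and apply Cauchy--Schwarz. So does weak convergence together with bounded Lipschitz convergence of the signed measures $\int w\,\nu'(\dd w,\cdot)$, which is what the proof in \cite{AL} uses.

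A \emph{solution} of \eqref{e:pde} is a distributional solution that is continuous in this sense and has $\int|w|\,\dd\nu_t$ locally bounded in $t$. This includes the $W_2$-continuous solutions of \cite{AL}.

\subsection{Optimality}

\begin{theorem}[Agazzi--Lu]\label{t:main}
Under Assumption~\ref{a}, suppose that a solution $\nu_t$ of \eqref{e:pde} converges to $\nu^*$. Then $\pi_{\nu^*}$ maximizes $\cE$ over all policies, and $\pi_{\nu^*}(s,\cdot)=\pi^*(s,\cdot)$ for $\rho_{\pi_{\nu^*}}$-a.e.\ $s$. In particular, $\pi_{\nu^*}=\pi^*$ a.e.\ on $\cS\times\cA$ if $\rho_{\pi_{\nu^*}}>0$ a.e., for instance if $\rho_0>0$ a.e.
\end{theorem}

Positivity of the occupation density is implicit in \cite{AL}. Nothing can be learned at states that are never visited; see Section~\ref{s:ex}.

The proof has three parts, established in the appendices. The first reduces \eqref{e:pde} to its characteristics.

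\begin{lemma}\label{l:cont}
Under Assumption~\ref{a}~a), $u_{\pi_{\nu'}}\to u_{\pi_\nu}$ in $L^2$ as $\nu'$ converges to $\nu$. Moreover, every solution of \eqref{e:pde} satisfies $\nu_t=(X_t)_\#\nu_0$, where $X_t$ is the flow of \eqref{e:ode} from time $0$ to time $t$.
\end{lemma}

The second is the static part.

\begin{proposition}\label{p:static}
If $\pi=\pi_\nu$ and $u_\pi=0$, then $\pi$ maximizes $\cE$, and $\pi(s,\cdot)=\pi^*(s,\cdot)$ for $\rho_\pi$-a.e.\ $s$.
\end{proposition}

The third is the dynamic part. It does not involve the decision process.

\begin{proposition}\label{p:dyn}
Let Assumption~\ref{a}~a) and c) hold. Let $(u_t)_{t\ge0}$ be any continuous curve in $L^2$ with a limit $u_\infty$, and let $X_t$ be the flow of \eqref{e:ode} with $g_t=g_{u_t}$. If $(X_t)_\#\nu_0$ converges weakly to a probability measure, then $g_{u_\infty}\equiv0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
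By Lemma~\ref{l:cont}, Proposition~\ref{p:dyn} applies with $u_\infty=u_{\pi_{\nu^*}}$. Thus $u_\infty$ is orthogonal to every $\phi(\cdot\,;\theta)$, and it vanishes by Assumption~\ref{a}~b). Now apply Proposition~\ref{p:static}.
\end{proof}

\section{Examples}\label{s:ex}

Two examples explain why we made the conditions on $\rho_\pi$ explicit. They are not used in the proof.

Let $\cS=\cA=[0,1]$ and let the state never change. Then $\rho_\pi=\rho_0/(1-\gamma)$ and $\pi^*\propto e^{\bar r/\tau}$. Take $\Theta=\R$ and
\[
\phi(s,a;\theta)=\sum_{j\ge1}2^{-j}\chi(\theta-j)\,h_j(s,a).
\]
Here $\chi\ne0$ is smooth and supported in $(0,1)$, and the $h_j$ are polynomials with $\|h_j\|_{C^2}\le1$ whose span is dense in $L^2$. Let $w=0$ and $\theta$ be Gaussian under $\nu_0$. Assumption~\ref{a} holds, by Sard's theorem. The policy $\pi_{\nu_0}$ is uniform, and $u=u_{\pi_{\nu_0}}$ is proportional to $\rho_0(\bar r-\int\bar r\,\dd a)$. The measure $\nu_0$ is stationary as soon as $\int h_ju=0$ for all $j$.
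\begin{enumerate}[(a)]
\item Let $\rho_0$ be uniform on $[0,\frac12]$ and $\bar r=a\max(s-\frac12,0)$. Then $u=0$, but $\pi^*(s,\cdot)$ is not uniform for $s>\frac12$.
\item Let $\rho_0(s)=1/(2\sqrt s)$ and $\bar r=a$. Then $u\in L^1\setminus L^2$. The functional $h\mapsto\int hu$ on polynomials is unbounded for the $L^2$ norm, so its kernel is dense. Choosing the $h_j$ in this kernel makes $\nu_0$ stationary, and its policy is suboptimal at every state.
\end{enumerate}

\section{Conclusions and future work}

The optimality of limits rests on one symmetry of \eqref{e:ode}: a region that traps positive output weights forward in time traps negative ones backward in time. Proposition~\ref{p:dyn} allows any convergent curve $u_t$, so it applies equally to unregularized supervised learning. It does not show that the flow converges, and it gives no lower bound on the escaping mass. Such a bound would be a first step toward rates. The argument also uses the sign of $w$, and we do not know its analogue for vector output weights.

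\appendix
\numberwithin{equation}{section}

\section{Regularity of the policy gradient dynamics}

We use one observation twice. Let $\pi>0$ and $\pi'$ be policies, run from the same initial distribution. The law of $(s_0,a_0,\dots,a_{k-1},s_k)$ under $\pi'$ has density
\begin{equation}\label{e:lr}
\prod_{j<k}\frac{\pi'(s_j,a_j)}{\pi(s_j,a_j)}
\end{equation}
with respect to its law under $\pi$.

\begin{proof}[Proof of Lemma~\ref{l:cont}]
Write $\pi=\pi_\nu$, $\pi'=\pi_{\nu'}$ and
\[
\epsilon=\|\log\pi'-\log\pi\|_\infty\le2\|f_{\nu'}-f_\nu\|_\infty\to0 .
\]
By \eqref{e:lr}, $|P_{\pi'}^k-P_\pi^k|\le(e^{k\epsilon}-1)P_\pi^k$ as kernels. Also $r_{\pi'}\to r_\pi$ uniformly. So the $k$-th term of the series for $V_{\pi'}$ converges uniformly and is bounded by $C\gamma^k$. It follows that $V_{\pi'}\to V_\pi$, and then $\pi'\delta_{\pi'}\to\pi\delta_\pi$, uniformly.

The density $p_k$ of $\rho_0P_\pi^k$ satisfies $\int p_k=1$ and $\gamma^kp_k\le\rho_\pi$, so $\|p_k\|_2^2\le\gamma^{-k}\|\rho_\pi\|_\infty$. Therefore
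\[
\|\rho_{\pi'}-\rho_\pi\|_2\le\|\rho_\pi\|_\infty^{1/2}\sum_{k\ge0}\gamma^{k/2}(e^{k\epsilon}-1)\to0,
\]
and $u_{\pi'}\to u_\pi$ in $L^2$.

In particular, $u_t$ is continuous along a solution. For any continuous curve $u_t$, the bound \eqref{e:bound} shows that the field in \eqref{e:ode} is continuous, and is locally Lipschitz in $\omega$ and $O(1+|w|)$ uniformly on bounded time intervals. Its trajectories thus extend forward and backward to all of $[0,\infty)$, and each $X_t$ is a homeomorphism.

Finally, a weakly continuous curve of probability measures that solves the continuity equation for such a field, with the field integrable against $\nu_t(\dd\omega)\,\dd t$ on bounded time intervals, is the push-forward of $\nu_0$ by the flow \cite[Proposition 8.1.8]{AGS}. The integrability holds because $\int|w|\,\dd\nu_t$ is locally bounded.
\end{proof}

\section{Proofs of optimality}

\subsection{Proof of Proposition~\ref{p:static}}
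Since $u_\pi=0$, the process started from $\rho_0$ satisfies $\delta_\pi(s_k,a_k)=0$ for all $k$, almost surely under $\pi$. By \eqref{e:lr} this also holds under any other policy $\pi'$. It reads
\[
\bar r(s_k,a_k)=\tau\log\pi(s_k,a_k)+V_\pi(s_k)-\gamma\,\mathbb E[V_\pi(s_{k+1})\mid s_k,a_k].
\]
Substitute this into $\cE(\pi')=\sum_k\gamma^k\,\mathbb E_{\pi'}[(\bar r-\tau\log\pi')(s_k,a_k)]$. Since $V_\pi$ is bounded, the terms containing it telescope, and
\[
\cE(\pi')=\cE(\pi)-\tau\int\KL\bigl(\pi'(s,\cdot);\pi(s,\cdot)\bigr)\,\rho_{\pi'}(\dd s),
\]
where $\KL\ge0$ is the relative entropy. Hence $\pi$ maximizes $\cE$. Taking $\pi'=\pi^*$ gives $\pi^*(s,\cdot)=\pi(s,\cdot)$ for $\rho_{\pi^*}$-a.e.\ $s$. By induction on $k$ this implies $\rho_0P_{\pi^*}^k=\rho_0P_\pi^k$, so $\rho_{\pi^*}=\rho_\pi$. \qed

\subsection{Proof of Proposition~\ref{p:dyn}}
Write $g=g_\infty=g_{u_\infty}$ and $\nu_t=(X_t)_\#\nu_0$, and suppose that $g\not\equiv0$. Changing the signs of both $w$ and $u_t$ preserves \eqref{e:ode} and the hypotheses. We may therefore assume that $g(\theta_0)>0$ for some $\theta_0$. The next lemma is proved in Section~\ref{s:trap}.

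\begin{lemma}\label{l:trap}
There are $\eta,T>0$ and an open set $U\ni\theta_0$ with the following properties.
\begin{enumerate}[(i)]
\item $g_t\ge\eta/2$ on $U$ for all $t\ge T$.
\item Let a $C^1$ curve start in $U$. If its velocity at each instant is a nonnegative multiple of one of the fields $\nabla g_t$, $t\ge T$, then it stays in $U$.
\end{enumerate}
\end{lemma}

Consider a trajectory of \eqref{e:ode} with $\theta(t_1)\in U$ at some time $t_1\ge T$. We claim that
\begin{align}
w(t_1)\ge0&\quad\Longrightarrow\quad w(t)\ge\tfrac\eta2(t-t_1)\quad\text{for all }t\ge t_1,\label{e:fw}\\
w(t_1)\le0&\quad\Longrightarrow\quad w(T)\le-\tfrac\eta2(t_1-T).\label{e:bw}
\end{align}
For \eqref{e:fw}, property (i) gives $\dot w\ge\eta/2$, and hence $w\ge0$, up to the first exit of $\theta$ from $U$. Since $\dot\theta=w\nabla g_t(\theta)$, property (ii) shows that there is no such exit. For \eqref{e:bw}, apply the same argument to $(\tilde w,\tilde\theta)(\sigma)=(-w,\theta)(t_1-\sigma)$, which solves
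\[
\tilde w'=g_{t_1-\sigma}(\tilde\theta),\qquad\tilde\theta'=\tilde w\,\nabla g_{t_1-\sigma}(\tilde\theta),\qquad 0\le\sigma\le t_1-T .
\]

By \eqref{e:bound}, $M=\sup_t\|g_t\|_\infty$ is finite, and $|\dot w|\le M$ on every trajectory. Fix $t_1$ with $\frac\eta2(t_1-T)>MT+r_0$, and consider the continuous path
\[
z(b)=X_{t_1}^{-1}(b,\theta_0),\qquad b\ge0 .
\]
By \eqref{e:bw}, the $w$-coordinate of $z(0)$ is at most $MT-\frac\eta2(t_1-T)<-r_0$. The $w$-coordinate of $z(b)$ is at least $b-Mt_1$, which exceeds $r_0$ for large $b$. So the part of the path with $b>0$ joins $\{-r_0\}\times\Theta$ to $\{r_0\}\times\Theta$. By Assumption~\ref{a}~c), $z(b)\in\supp\nu_0$ for some $b>0$.

The open set $O=X_{t_1}^{-1}\bigl((0,\infty)\times U\bigr)$ contains this point, so $\nu_0(O)>0$. By \eqref{e:fw},
\[
\nu_t\bigl(\{w\ge\tfrac\eta2(t-t_1)\}\bigr)\ge\nu_0(O)\qquad\text{for all }t\ge t_1 .
\]
The weak limit of $\nu_t$ then gives mass at least $\nu_0(O)$ to each of the closed sets $\{w\ge K\}$, $K>0$. This is impossible for a probability measure. \qed

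\subsection{Proof of Lemma~\ref{l:trap}}\label{s:trap}
By \eqref{e:bound}, the linear maps $u\mapsto g_u^\ell$ from $L^2$ to $C^1(\Sigma)$ have norm at most $C\ell$. They converge pointwise as $\ell\to\infty$, so by the Banach--Steinhaus theorem their norms are bounded uniformly in $\ell\ge1$. With $\bar g=\bar g_{u_\infty}$, it follows that
\begin{equation}\label{e:joint}
\|g_t^\ell-\bar g\|_{C^1(\Sigma)}\le C\|u_t-u_\infty\|_2+\|g^\ell-\bar g\|_{C^1(\Sigma)}\to0\qquad\text{as }\min(t,\ell)\to\infty .
\end{equation}

\emph{Choice of constants.} The regular values of $\bar g$ form a dense set, which is open because $\Sigma$ is compact. We can therefore choose $\eta\in(0,g(\theta_0))$ regular for both $\bar g$ and $g$. By compactness there is $c\in(0,\eta/2)$ with $|\nabla_\Sigma\bar g|\ge c$ on $\{|\bar g-\eta|\le2c\}$. By \eqref{e:joint} there are $R>\max(1,|\theta_0|)$ and $T>0$ such that
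\begin{equation}\label{e:close}
\|g_t^\ell-\bar g\|_{C^1(\Sigma)}\le c/2\qquad\text{for }\ell\ge R,\quad T\le t\le\infty .
\end{equation}
Again by compactness, there is $c'\in(0,c)$ with $|\nabla g|\ge c'$ on $\{|\theta|\le R,\ |g-\eta|\le c'\}$. Using \eqref{e:bound}, increase $T$ so that $\|g_t-g\|_{C^1}<c'$ for $t\ge T$.

\emph{The region.} Compose $g$ with the radial retraction onto the ball of radius $R$:
\[
G(\theta)=\begin{cases}g(\theta),&|\theta|\le R,\\ H(\theta):=g(R\theta/|\theta|),&|\theta|\ge R,\end{cases}
\qquad\qquad U=\{G>\eta\}.
\]
Then $G$ is Lipschitz and $\theta_0\in U$. For $t\ge T$ we have $|g_t-G|\le c<\eta/2$, inside the ball by the choice of $T$ and outside by \eqref{e:close}. This proves (i).

\emph{Invariance.} Let $t\ge T$ and $|G(\theta)-\eta|\le c'$. If $|\theta|\le R$, then $|\nabla g_t-\nabla g|<c'\le|\nabla g|$ at $\theta$, so
\[
\nabla g(\theta)\cdot\nabla g_t(\theta)>0 .
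\]
If $\theta=\ell\xi$ with $\ell\ge R$ and $\xi\in\Sigma$, then $\nabla H(\theta)$ has no radial component, and
\[
\nabla H(\theta)\cdot\nabla g_t(\theta)=\ell^{-2}\,\nabla_\Sigma g^R(\xi)\cdot\nabla_\Sigma g_t^\ell(\xi)>0 .
\]
Indeed, $|\bar g(\xi)-\eta|\le2c$, so $\nabla_\Sigma\bar g(\xi)$ has length at least $c$. By \eqref{e:close}, both factors lie within $c/2$ of this vector, so each makes an angle of at most $30^\circ$ with it.

Now let $\theta(\sigma)$ be a curve as in (ii). The function $G(\theta(\sigma))$ is locally Lipschitz. Wherever it is differentiable, its derivative equals that of $g(\theta(\sigma))$ with $|\theta(\sigma)|\le R$, or that of $H(\theta(\sigma))$ with $|\theta(\sigma)|\ge R$. By the two inequalities above, it is nondecreasing on every interval on which it stays within $c'$ of $\eta$. Starting above $\eta$, it therefore never reaches $\eta$. This proves (ii). \qed

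\begin{remark}
A variant of Assumption~\ref{a}~a) in \cite[Appendix C]{AL} takes $\Theta$ compact and convex, with Neumann boundary conditions on the functions $g_u$. The flow then preserves $\R\times\Theta$ in both directions of time, and the same proof applies with $G=g$.
\end{remark}

\end{document}
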